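\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\Kol}{\mathrm K}
\newcommand{\KL}{\mathrm{KL}}

\title{Counting Words by T-Complexity Yields\\ Tur\'an Plateaus and Dickman Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T-complexity was proposed as a computable measure of the information in a finite word. We ask how much information a word of given T-complexity can contain. Fix an alphabet of size $r\geq2$ and $\varepsilon>0$. Throughout the range $(1+\varepsilon)\log_2N\leq m\leq N$, we determine to first order the logarithm of the number of words of length $N$ with T-complexity at most $m$, and hence their largest Kolmogorov complexity. For $m=N^\vartheta$ with fixed $1/2<\vartheta\leq1$, the answer is $(2-1/\vartheta)N\log_2r$ bits. For smaller $m$ it follows a staircase of Tur\'an densities: it is $(1-1/J)m^2/2$ when $J\geq2$ is a fixed integer and $m^J\log_rm\leq N=o(m^{J+1}\log_rm)$. A variational formula describes the transitions. The reason is that ordered graphs embed into T-prescriptions, with monotone paths accounting for length. For every strictly positive memoryless source we also prove large deviation asymptotics. At speed $N/\ln N$ they are given by one explicit rate function built from Dickman's function. Further into the lower tail they are given by the $q$-norms of the letter distribution.
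\end{abstract}

\section{Introduction}

T-complexity measures a word by the effort needed to build it through recursive copying. Titchener et al.~\cite{Titchener2005} developed it as a deterministic counterpart of Shannon entropy and Kolmogorov complexity, in the spirit of Lempel and Ziv~\cite{LempelZiv}. It has since been used to estimate entropy and to test randomness~\cite{HamanoYamamoto2010}.

Every nonempty word $w$ is produced by a T-prescription, which is a list of copy patterns $p_i$ and copy factors $k_i$. With $a$ denoting the last letter,
\begin{equation}
w=p_t^{k_t}\cdots p_1^{k_1}a,\qquad \CT(w)=\sum_{i=1}^t\log_2(k_i+1).
\end{equation}
Each step is charged for its copy factor, but nothing is charged for the choice of its pattern. After $i$ steps there are more than $2^i$ patterns to choose from, so one unit of T-complexity may conceal many bits. Most of these patterns are long, however, and the word has only $N$ letters. The information that T-complexity can conceal is decided by this competition between choice and length. To measure it, one has to count the words of a given length and complexity.

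The closest earlier work concerns the largest and the typical value of $\CT$. Clark and Teutsch~\cite{ClarkTeutsch} showed that the maximum at length $N$ has order $N/\ln N$, so that it differs in scale from Kolmogorov complexity. Sch\"urmann~\cite{SchGains} used the fact that patterns are never repeated to show that copy factors above one raise the maximum infinitely often, and he later found the size of this gain~\cite{SchAsymptotic}. For a word $W_N$ from a strictly positive memoryless source with entropy $h$, he proved that
\begin{equation}\label{eq:lln}
\CT(W_N)\sim e^{-\gamma}hN/\ln N
\end{equation}
in probability and in all finite moments, where $\gamma$ is Euler's constant~\cite{SchLaw}. A model of Hamano and Yamamoto~\cite{HamanoYamamoto2009} had pointed to this constant. Concentration is left open in \cite[Sec.~VI]{SchLaw}.

This paper solves the counting problem to first order in the logarithm, for all complexity bounds from $(1+\varepsilon)\log_2N$ upward. The least T-complexity at length $N$ is $\log_2N$. The solution gives the sharp upper bound for Kolmogorov complexity in terms of length and T-complexity in that range. We also determine the exponential rates of deviations from \eqref{eq:lln} in both directions, apart from two boundary points in the upper tail.

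\section{Problem and Main Theorems}

The alphabet $\A$ has a fixed size $r\geq2$. We study
\begin{equation}
T(N,m)=\#\{w\in\A^N:\CT(w)\leq m\}.
\end{equation}
All limits are taken along sequences of integer pairs $(N,m)$ with $N\to\infty$.

One part of the answer involves an optimization over weighted graphs. For $J\geq2$, a \emph{$J$-layer design} consists of disjoint finite sets $V_1,\ldots,V_J$, masses $\alpha_v\geq0$ of total at most one, and densities $g_{vv'}\in[0,1]$ for $v\in V_{a+1}$ and $v'\in V_a$. Write $H$ for the binary entropy function in bits. The design has
\begin{align}
\text{cost}&=\sum_{v_1\in V_1,\ldots,v_J\in V_J}\alpha_{v_1}\cdots\alpha_{v_J}\,g_{v_2v_1}\cdots g_{v_Jv_{J-1}},\\
\text{entropy}&=\sum_{b\leq a-2}\alpha(V_a)\alpha(V_b)+\sum_{a<J}\ \sum_{v\in V_{a+1},\,v'\in V_a}\alpha_v\alpha_{v'}H(g_{vv'}).
\end{align}
For $c>0$, let $\sigma_J(c)$ be the supremum of the entropies of designs of cost at most $c$. We check in Section~\ref{sec:def} that
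\begin{equation}\label{eq:sigma}
\sigma_2(c)=\tfrac14H\bigl(\min\{4c,\tfrac12\}\bigr),\qquad
\sigma_J(c)=\tfrac12\bigl(1-\tfrac1J\bigr)\quad\text{for }c\geq2(2J)^{-J}.
\end{equation}

\begin{theorem}[Number of words of bounded T-complexity]\label{thm:count}
Fix $\varepsilon>0$, let $(1+\varepsilon)\log_2N\leq m\leq N$, and put $\ell=\log_rm$.
\begin{enumerate}
\item[(a)] If $N=o(m^2\ell)$, then
\begin{equation}
\log_2T(N,m)\sim\frac N\ell\,\log_2\frac{m^2\ell}{N}.
\end{equation}
\item[(b)] Fix an integer $J\geq2$. If $c=N/(m^J\ell)$ is bounded away from zero and $c=o(m)$, then
\begin{equation}
\log_2T(N,m)\sim\sigma_J(c)\,m^2.
\end{equation}
In particular, $\log_2T(N,m)\sim(1-1/J)\,m^2/2$ when $m^J\ell\leq N=o(m^{J+1}\ell)$.
\item[(c)] If $\ln N/\ln m\to\infty$, then $\log_2T(N,m)\sim m^2/2$.
\end{enumerate}
\end{theorem}

The cases are exhaustive, in the sense that every sequence in the stated range has a subsequence covered by one of them. The number $1-1/J$ is the Tur\'an density of the monotone path with $J+1$ vertices in ordered graphs~\cite{PachTardos}. Lemma~\ref{lem:graphs} explains why it occurs.

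Let $\Kol(w)$ be the plain Kolmogorov complexity of $w$ in bits.

\begin{corollary}[Sharp comparison with Kolmogorov complexity]\label{cor:kol}
Theorem~\ref{thm:count} remains true when $\log_2T(N,m)$ is replaced by $\max\{\Kol(w):w\in\A^N,\ \CT(w)\leq m\}$. For $m=\lfloor N^\vartheta\rfloor$ with $\vartheta$ fixed, this maximum is asymptotic to
\begin{equation}
\Bigl(2-\frac1\vartheta\Bigr)N\log_2r\quad\text{if }\tfrac12<\vartheta\leq1,
\qquad
\Bigl(1-\frac1{\lceil1/\vartheta\rceil-1}\Bigr)\frac{m^2}2\quad\text{if }0<\vartheta<\tfrac12.
\end{equation}
For fixed $0<\kappa<1$, the least T-complexity of a word $w\in\A^N$ with $\Kol(w)\geq\kappa N\log_2r$ is $N^{1/(2-\kappa)+o(1)}$.
\end{corollary}

For instance, every binary word with T-complexity at most $N^{2/3}$ can be compressed to $(1/2+o(1))N$ bits, and the constant $1/2$ is best possible.

When $m$ has order $N/\ln N$, the count is $r^{N-o(N)}$, and the finer question is what proportion of all words it represents. We treat this question for a general memoryless source. Dickman's function $\rho$ is the continuous function with $\rho=1$ on $[0,1]$ and $y\rho'(y)=-\rho(y-1)$ for $y>1$. It is positive, decreases strictly to zero on $[1,\infty)$, and satisfies
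\begin{equation}
\widehat\rho(\lambda):=\int_0^\infty e^{\lambda y}\rho(y)\,dy
=\exp\Bigl(\gamma+\int_0^\lambda\frac{e^y-1}{y}\,dy\Bigr)
\end{equation}
for all real $\lambda$ \cite[Ch.~III.5]{Tenenbaum}. A random variable $U$ with $\Pr(U>y)=\rho(y)$ therefore has support $[1,\infty)$ and mean $e^\gamma$. Its moment generating function and its Cram\'er rate function are
\begin{equation}
\varphi(\lambda)=1+\lambda\widehat\rho(\lambda),\qquad
I(u)=\sup_{\lambda\in\mathbb R}\{\lambda u-\ln\varphi(\lambda)\}.
\end{equation}
The function $\varphi'/\varphi$ increases from $1$ to $\infty$. For $u>1$ the supremum is attained where $\varphi'/\varphi=u$, so the optimal $\lambda$ has the sign of $u-e^\gamma$, and $I(u)>0$ unless $u=e^\gamma$.

For a distribution $\xi$ on $\A$, let $h(\xi)$ be its entropy and $\KL(\xi\|\mu)$ its divergence from $\mu$, both in nats. Put $\|\mu\|_q=(\sum_a\mu(a)^q)^{1/q}$ and $\|\mu\|_\infty=\max_a\mu(a)$.

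\begin{theorem}[Large deviations]\label{thm:tails}
Let $W_N$ consist of $N$ independent letters with a fixed, strictly positive distribution $\mu$. Let $m\geq\log_2N$, and put $h=h(\mu)$ and $u=hN/(m\ln m)$.
\begin{enumerate}
\item[(a)] If $u\to u_0\in(1,\infty)$, then
\begin{align}
\ln\Pr\bigl(\CT(W_N)\leq m\bigr)&\sim-I(u_0)\,m&&\text{if }u_0>e^\gamma,\\
\ln\Pr\bigl(\CT(W_N)\geq m\bigr)&\sim-I(u_0)\,m&&\text{if }u_0<e^\gamma.
\end{align}
\item[(b)] If $u\to\infty$, put $q=\ln m/\ln(m/u)$ for $u<m$ and $q=\infty$ otherwise. Then
\begin{equation}
\ln\Pr\bigl(\CT(W_N)\leq m\bigr)\sim N\ln\|\mu\|_q.
\end{equation}
\item[(c)] If $u\to u_0$ with $h/\ln r<u_0<1$, then
\begin{equation}
\ln\Pr\bigl(\CT(W_N)\geq m\bigr)\sim-N\min\{\KL(\xi\|\mu):h(\xi)\geq h/u_0\}.
\end{equation}
\end{enumerate}
\end{theorem}

By part (a), a small fixed relative deviation from \eqref{eq:lln} has probability $\exp(-\Theta(N/\ln N))$, and the constant in the exponent depends on the source only through $h$. The proof does not use \eqref{eq:lln}.

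\section{Definitions and Well-Definedness}\label{sec:def}

\begin{definition}[T-prescription]
A list $P=((p_1,k_1),\ldots,(p_t,k_t))$ with integers $k_i\geq1$ is a valid prescription of arity $t$ if $p_i\in C_{i-1}$ for all $i$, where $C_0=\A$ and
\begin{equation}
C_i=\{p_i^js:s\in C_{i-1}\setminus\{p_i\},\ 0\leq j\leq k_i\}\cup\{p_i^{k_i+1}\}.
\end{equation}
A step is simple if its copy factor is one. We call $C_t$ the code of $P$ and put
\begin{equation}
x(P)=p_t^{k_t}\cdots p_1^{k_1},\qquad\CT(P)=\sum_{i=1}^t\log_2(k_i+1).
\end{equation}
\end{definition}

All prescriptions below are valid. By definition, a codeword stays in the code until it is selected. We use three known facts.
\begin{enumerate}
\item Each $C_i$ is prefix-free, and $|C_t|-1=(r-1)2^{\CT(P)}$. The longest words of $C_t$ are the words $x(P)a$ with $a\in\A$ \cite{Titchener2005}.
\item Every nonempty word is a longest word of exactly one such code \cite{NicolescuTitchener,Titchener2005}.
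\item The patterns of a prescription are pairwise distinct \cite[Lemma~3]{SchGains}.
\end{enumerate}
Hence $\CT(x(P)a):=\CT(P)$ is well defined for all nonempty words, and any prescription for a word may be used to evaluate it. We write $n=N-1$. To bound a set of words of length $N$ from above, it suffices to sum over prescriptions with $|x(P)|=n$.

A \emph{weight} is a map $\omega:\A\to(0,1)$, extended multiplicatively to words and additively to sets of words. A strictly positive distribution is a weight. A step $(p,k)$ multiplies $\omega(C)-1$ by $1+\omega(p)+\cdots+\omega(p)^k$. The code $C$ of $P$ thus satisfies the known identity \cite{Titchener2005,SchLaw}
\begin{equation}\label{eq:gf}
\omega(C)=1+(\omega(\A)-1)\,G_P(\omega),\qquad
G_P(\omega)=\prod_{i=1}^t\bigl(1+\omega(p_i)+\cdots+\omega(p_i)^{k_i}\bigr).
\end{equation}
In particular, $\omega(C)\leq rG_P(\omega)$.

The \emph{content} $[w]$ of a word is its image as a monomial in commuting letters. A \emph{necklace} is a class of primitive words under cyclic rotation. The symbol $\nu$ always denotes a necklace over $\A$. A prefix code $C$ can itself be used as an alphabet, and the classical cyclotomic identity \cite{Reutenauer} gives, as formal power series,
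\begin{equation}\label{eq:cyclo}
1-\sum_{w\in C}[w]=\prod_{\zeta\text{ necklace over }C}(1-[\zeta]).
\end{equation}

We next verify \eqref{eq:sigma}. The entropy of a design is at most $\sum_{b<a}\alpha(V_a)\alpha(V_b)\leq(1-1/J)/2$. Equality holds for equal layers with all densities $1/2$, and this design has cost $2(2J)^{-J}$. For $J=2$, put $A=\alpha(V_1)\alpha(V_2)\leq1/4$. Concavity bounds the entropy by $AH(\min\{c/A,1/2\})$. This bound increases with $A$ and is attained by a constant density. Finally, multiplying all masses by $(1-\delta)^{1/J}$ shows that
\begin{equation}\label{eq:scale}
\sigma_J((1-\delta)c)\geq(1-\delta)\sigma_J(c)\qquad(0<\delta<1).
\end{equation}
So $\sigma_J$ is positive, nondecreasing and continuous.

An \emph{ordered graph} $\Gamma$ has vertex set $\{1,\ldots,t\}$. Let $\pi_i$ be the number of decreasing paths starting at $i$, including the path with one vertex, and let $\pi(\Gamma)=\sum_i\pi_i$. Then
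\begin{equation}\label{eq:paths}
\pi_i=1+\sum_{j<i,\ j\text{ adjacent to }i}\pi_j.
\end{equation}

\begin{example}[A triangle as a prescription]
Over $\{0,1,2\}$, take simple steps at $p_1=0$, $p_2=p_11$ and $p_3=p_2p_12$. Join $i$ to $j$ when $p_j$ is listed in the formula for $p_i$. This gives a triangle. The pattern lengths $1,2,4$ are its path counts $\pi_1,\pi_2,\pi_3$, and $x(P)=0102\,01\,0$ has one letter for each of its seven decreasing paths. Deleting edges changes the word and shortens it, while the T-complexity stays equal to $3$.
\end{example}

\section{Proof of the Theorems}

Implied constants may depend on $r$, on $\mu$, and on parameters that have been declared fixed. We pass to subsequences freely, since it suffices to prove each limit along a subsequence of any given sequence.

\subsection{Two structural lemmas}

The link between T-augmentation and necklaces is known \cite{Gulliver2008} and is a form of Lazard elimination \cite{Reutenauer}. The first lemma records it with letter contents. A similar bookkeeping with lengths appears in \cite[Lemma~4.1]{SchAsymptotic}.

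\begin{lemma}[Necklace exponents]\label{lem:neck}
For a prescription $P$ with arity $t$ and code $C$, there are integers $e_\nu\geq1$ with the following properties.
\begin{enumerate}
\item[(i)] The contents of the necklaces over $C$ form the same multiset as the monomials $[\nu]^{e_\nu}$.
\item[(ii)] $G_P(\omega)=\prod_\nu(1-\omega(\nu)^{e_\nu})/(1-\omega(\nu))$ for every weight $\omega$.
\item[(iii)] At most $t$ exponents exceed one. If $e_\nu>1$, then some pattern of $P$ has the content of a power of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with all $e_\nu=1$. If the next step is $(p,k)$, then $p$ is a one-letter necklace over the current code. By (i), $[p]=[\nu]^{e_\nu}$ for some $\nu$. Multiply this exponent by $k+1$. This preserves (ii) and (iii). By \eqref{eq:gf}, and by \eqref{eq:cyclo} for $\A$, the new code $C'$ satisfies $1-\sum_{w\in C'}[w]=\prod_\nu(1-[\nu]^{e_\nu})$. Such a product determines its multiset of monomials, as one sees from a monomial of least degree at which two multisets differ. Comparison with \eqref{eq:cyclo} for $C'$ gives (i).
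\end{proof}

Our constructions begin with a short prescription that supplies many codewords. Let $\xi$ be a distribution on $\A$ whose values are bounded below by a positive constant, so that $|w|$ and $-\ln\xi(w)$ have the same order. Let $\eta>0$ be small and put $\Lambda=\ln(1/\eta)$. Call a nonempty word or a necklace \emph{heavy} if its $\xi$-weight is at least $\eta$, and \emph{light} otherwise. Heavy words have length $O(\Lambda)$, and there are at most $1/\eta$ of each length.

Take simple steps at heavy codewords until none is left. The process stops because patterns are distinct. We call the result $P_0$ and its code $D$ the \emph{base prescription} and \emph{base code} for $(\xi,\eta)$. They satisfy
\begin{equation}\label{eq:base}
\CT(P_0)=O(\Lambda/\eta),\qquad n_0:=|x(P_0)|=O(\Lambda^2/\eta).
\end{equation}

\begin{lemma}[Supply of codewords and padding]\label{lem:base}
For sufficiently small $\eta$, the following hold.
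\begin{enumerate}
\item[(i)] For $P_0$, every power $\nu^{e_\nu}$ is light, and $e_\nu>1$ exactly when $\nu$ is heavy.
\item[(ii)] There is a content-preserving injection from $\{\nu:\eta^2\leq\xi(\nu)<\eta\}$ into $D$.
\item[(iii)] Deleting two suitable words from $D$ gives a set $D^\circ$ with the following property. Let $P$ extend $P_0$ by patterns in $(D^\circ)^+$, and suppose that its remainder $R=n-|x(P)|$ is at least $\Lambda^3$. Then $P$ has an extension $P'$ with $|x(P')|=n$ and $\CT(P')\leq\CT(P)+2\log_2(R+1)$. The word $x(P')$ determines $x(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All necklaces over $D$ are light and all patterns of $P_0$ are heavy, so (i) follows from Lemma~\ref{lem:neck}. A necklace $\nu$ as in (ii) has $e_\nu=1$ and thus corresponds to a necklace over $D$ with the same content. That necklace is a single codeword, because a product of two or more codewords has weight below $\eta^2$.

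For (iii), take distinct letters $a,a'$ and the least $j$ with $\xi(a^{j-1}a')<\eta$. Applying (ii) to $a^{j-1}a'$ and $a^ja'$ gives codewords $b,b'$ of lengths $j$ and $j+1$, where $j=O(\Lambda)$. Put $D^\circ=D\setminus\{b,b'\}$. Both words are still in the code of $P$. Since $R\geq j(j+1)$, we can write $R=kj+k'(j+1)$ with integers $k,k'\geq0$. Append the steps $(b,k)$ and $(b',k')$, omitting a step whose factor is zero. To recover $x(P)$, factor the part of $x(P')$ before the suffix $x(P_0)$ over $D$ and delete the factors $b$ and $b'$.
\end{proof}

\subsection{Counting words}

In this subsection $\ell=\log_rm$. The next lemma gives the lower bounds.

\begin{lemma}[Embedding of ordered graphs]\label{lem:graphs}
There are integers $n_0=o(m)$ and $d\sim\ell$ such that the following holds for large $m$. Each ordered graph $\Gamma$ with $t\leq m$ vertices and
\begin{equation}
R:=n-n_0-d\,\pi(\Gamma)\geq\ln^3m
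\end{equation}
gives a word of length $N$ and T-complexity at most $t+2\log_2(R+1)+o(m)$, uniformly in $\Gamma$. Different graphs give different words.
\end{lemma}

\begin{proof}
Use the base code for the uniform distribution and $\eta=e^{\sqrt{\ln m}}/m$. Both quantities in \eqref{eq:base} are $o(m)$. Put $d=\lceil\ell+\sqrt\ell\rceil$. There are $(1+o(1))r^d/d\geq m+2$ necklaces of length $d$. By Lemma~\ref{lem:base}(ii), $D^\circ$ contains distinct words $s_1,\ldots,s_m$ of length $d$. Define
\begin{equation}
p_i=p_{j_1}\cdots p_{j_k}s_i,
\end{equation}
where $j_1>\cdots>j_k$ are the neighbours of $i$ below $i$, and extend $P_0$ by simple steps at $p_1,\ldots,p_t$.

These steps are valid. For $j<i$, the pattern $p_j$ ends in the $D$-factor $s_j$. So if $y$ is a codeword ending in the $D$-factor $s_i$ before step $j$, then both $y$ and $p_jy$ are codewords after it. Starting from $y=s_i$, we obtain $p_i$ before step $i$.

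By \eqref{eq:paths}, $|p_i|=d\pi_i$. Now apply Lemma~\ref{lem:base}(iii) and append a fixed letter. The resulting word determines $p_t\cdots p_1$. In its $D$-factorization, $p_i$ ends at the rightmost occurrence of $s_i$, so all patterns are determined. After the final $s_i$ is deleted from $p_i$, the largest index that remains, if any, is $j_1$. Removing the prefix $p_{j_1}$ and repeating recovers all neighbours of $i$ below $i$.
\end{proof}

For the upper bound we compare a step with factor $k$ to $\log_2(k+1)$ simple steps.

\begin{lemma}[Comparison with simple steps]\label{lem:simple}
For $0<y\leq1$ and $k\geq1$, we have $1+y+\cdots+y^k\leq(1+y)^{\log_2(k+1)}$.
\end{lemma}

\begin{proof}
Put $F_j=1+y+\cdots+y^{j-1}\geq jy^{j-1}$ and $a=\log_2(1+y)\leq1$. Concavity gives $(1+s)^a\geq1+ys$ for $0\leq s\leq1$. Hence $F_{j+1}/F_j\leq1+y/j\leq(1+1/j)^a$. Multiplying over $j\leq k$ gives $F_{k+1}\leq(k+1)^a$, which is the claim.
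\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Put $u=N/(m\ell)$, so that $1/\ell\leq u=o(m)$. We must show that $\ln T(N,m)\sim mu\ln(m/u)$.

\emph{Upper bound.} If $\ln u/\ln m\to0$, the trivial bound $r^N=m^{mu}$ suffices. We may therefore assume that $u\geq m^\delta$ for a fixed $\delta>0$. Take $\omega(w)=z^{|w|}$ with $z=(u/m)^{1/\ell}$. Then $rz=u^{1/\ell}\geq r^\delta$ and $1/(1-z)=O(\ell)$. For arity at most $m$,
\begin{equation}
\ln G_P(\omega)\leq\sum_i\frac{z^{|p_i|}}{1-z^{|p_i|}}
=O\Bigl(\ell\sum_{j<\ell/2}(rz)^j+\sum_{j\leq\ell}(rz)^j+mz^\ell\Bigr)=O(u).
\end{equation}
Here we split the patterns at lengths $\ell/2$ and $\ell$ and used that at most $r^j$ of them have length $j$. At each of the first $m$ steps, the sum of $z^{k|p|}$ over all choices $(p,k)$ is thus at most $rG_P(\omega)/(1-z)=e^{O(u)}$. It follows that
\begin{equation}
T(N,m)\leq rz^{-N}e^{O(mu)}=(m/u)^{mu}e^{O(mu)}.
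\end{equation}
This suffices because $m/u\to\infty$.

\emph{Lower bound.} Suppose first that $u\to\infty$, and fix $0<\delta<1$. Take $M=\lfloor m/3\rfloor$ lower vertices and $M$ upper vertices. Join each upper vertex to exactly $s=\lfloor3(1-\delta)u\rfloor$ lower ones. Then $d\pi(\Gamma)=dM(s+2)\sim(1-\delta)N$. Lemma~\ref{lem:graphs} gives
\begin{equation}
\ln T(N,m)\geq M\ln\binom Ms\geq Ms\ln(M/s)\sim(1-\delta)\,mu\ln(m/u).
\end{equation}
Let $\delta\to0$. If $u$ is bounded, apply this bound to $m'=\lfloor N/\ln^2N\rfloor\leq m$. It gives $\ln T(N,m)\geq(1-o(1))N\ln r$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Fix $0<\delta<1$. In this range $\ln N=O(\ln m)$.

\emph{Lower bound.} We may assume that $\min\{c,1\}\to c_0>0$, so that $\sigma_J(c)\to\sigma_J(c_0)$. Fix a design of cost at most $c_0$ and entropy $S$. Replace each $v$ by a block of $m_v=\lfloor(1-\delta)\alpha_vm\rfloor$ vertices, and order the blocks by layer. For $v\in V_{a+1}$ and $v'\in V_a$, let each vertex of block $v$ choose exactly $\lfloor g_{vv'}m_{v'}\rfloor$ neighbours in block $v'$. Choose the edges between layers at distance two or more arbitrarily, and put no edges inside a layer.

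This gives $2^{((1-\delta)^2S+o(1))m^2}$ graphs. A decreasing path has at most $J$ vertices, and one with $J$ vertices meets every layer. Therefore
\begin{equation}
\pi(\Gamma)\leq(1-\delta)^Jc_0m^J+O(m^{J-1}),
\end{equation}
and $d\pi(\Gamma)\leq(1-\delta)N$ for large $m$. Lemma~\ref{lem:graphs} turns these graphs into distinct words of T-complexity at most $m$. Let $\delta\to0$ and take the supremum over designs.

\emph{Upper bound.} Consider prescriptions with $|x(P)|=n$ and $\CT(P)\leq m$. The sequence of pairs $(|p_i|,k_i)$ can be chosen in $N^{O(m)}=2^{o(m^2)}$ ways. Fix it. We shall construct from it a design whose entropy bounds the number of choices for the patterns.

Put $\alpha_i=\log_2(k_i+1)/m$. Then $\sum_i\alpha_i\leq1$ and $1\leq m\alpha_i\leq k_i$. Let $Q_i$ be the largest possible number of codewords of length $|p_i|$ before step $i$. By \eqref{eq:gf} and Lemma~\ref{lem:simple}, for $0<z<1$,
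\begin{equation}\label{eq:Qi}
Q_i\leq r\,z^{-|p_i|}\prod_j\bigl(1+z^{|p_j|}\bigr)^{m\alpha_j}.
\end{equation}

Fix $M$ so large that $\log_2(1+2^{-\delta M})\leq\delta$, and put $L_a=(1-\delta)\ell\,(m/M)^{a-1}$. Define the layers
\begin{equation}
V_a=\{i:L_a\leq|p_i|<L_{a+1}\}\qquad(1\leq a\leq J).
\end{equation}
Since patterns are distinct, only $O(m^{1-\delta})$ indices have $|p_i|<L_1$, and each has mass at most $(\log_2N)/m$. The indices with $|p_i|\geq L_{J+1}$ have total mass at most $N/(mL_{J+1})=O(c/m)$. So the indices outside the layers have total mass $o(1)$, and there are $o(m)$ of them. As $Q_i\leq r2^m$, they contribute a factor $2^{o(m^2)}$.

For $i\in V_a$, put $y_i=|p_i|/(\ell m^{a-1})$ and
\begin{equation}
f_i(\theta)=\theta+\sum_{j\in V_{a-1}}\alpha_j\log_2\bigl(1+2^{-\theta y_j/y_i}\bigr),
\end{equation}
where $V_0=\emptyset$. Let $\theta_i$ minimize $f_i$ on $[0,\infty)$, and define the densities $g_{ij}=1/(1+2^{\theta_iy_j/y_i})$. We have $f_i'(\theta_i)\geq0$, with equality if $\theta_i>0$. Also $H(g)=\log_2(1+2^{-s})+sg$ for $g=1/(1+2^s)$. These two facts give
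\begin{equation}\label{eq:kkt}
\sum_{j\in V_{a-1}}\alpha_jg_{ij}y_j\leq y_i,\qquad
f_i(\theta_i)=\sum_{j\in V_{a-1}}\alpha_jH(g_{ij}).
\end{equation}
On $V_1$ we have $y_j\geq1-\delta$. Applying the inequality in \eqref{eq:kkt} one layer at a time bounds the cost of the design by
\begin{equation}
\frac1{1-\delta}\sum_{i\in V_J}\alpha_iy_i
\leq\frac1{1-\delta}\sum_i\frac{k_i|p_i|}{m^J\ell}\leq\frac c{1-\delta}.
\end{equation}

For $i\in V_a$, now take $z=2^{-(\theta_i+\delta)m/|p_i|}$ in \eqref{eq:Qi}. If $j\in V_b$ with $b\geq a$, then $m|p_j|/|p_i|\geq M$, so $z^{|p_j|}\leq2^{-\delta M}$. For $b\leq a-2$, and for indices outside the layers, use $z^{|p_j|}\leq1$. Since $f_i(\theta_i+\delta)\leq f_i(\theta_i)+\delta$, we obtain, uniformly in $i$ and in the fixed sequence,
\begin{equation}
\frac{\log_2Q_i}{m}\leq\sum_{b\leq a-2}\alpha(V_b)+\sum_{j\in V_{a-1}}\alpha_jH(g_{ij})+2\delta+o(1).
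\end{equation}
Multiply the right side by $m\alpha_i\geq1$ and sum over $i$. The two sums add up to $m$ times the entropy of the design. Hence
\begin{equation}
\log_2T(N,m)\leq\bigl(\sigma_J(c/(1-\delta))+2\delta+o(1)\bigr)m^2.
\end{equation}
By \eqref{eq:scale}, letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(c)]
\emph{Upper bound.} Since $\sum_{k\geq1}(k+1)^{-2}<1$, the sum of $\prod_i(k_i+1)^{-2}$ over all finite sequences converges. So $O(4^m)$ sequences satisfy $\prod_i(k_i+1)\leq2^m$. For one of length $t$, we have $|C_{i-1}|\leq r2^{m-(t-i+1)}$. Multiplying these bounds gives $T(N,m)\leq2^{m^2/2+O(m)}$.

\emph{Lower bound.} Here $\log_2N$ may be comparable to $m$, so a large remainder would be too expensive. We build many graphs with exactly
\begin{equation}
\Pi=\lfloor(n-n_0-\ln^3m)/d\rfloor=N^{1-o(1)}
\end{equation}
decreasing paths. Fix an integer $J\geq2$ and $0<\delta<1/3$ with $(1-\delta)(1+\varepsilon)>1+\delta$. Put $\chi=2^{1/(1+\delta)}$. As $\chi<2$, we can fix $M$ with $\chi^{-1}+\cdots+\chi^{-M}\geq1$.

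Begin with $t_1=\lfloor(1-\delta)m-(1+\delta)\log_2N\rfloor$ vertices, a number of order $m$. Divide them into $J$ intervals as equally as possible, and choose arbitrary edges between different intervals. The number of paths is at most $(m+1)^J=N^{o(1)}$.

As long as the current number $\pi$ of paths satisfies $2\pi+1<\Pi$, add a new largest vertex. Join it to the $M$ preceding vertices and to an arbitrary set of the others. Each addition at most doubles $\pi+1$. Hence $\pi$ stays below $\Pi$, and at least $(1-o(1))\log_2N$ vertices are added. Induction in \eqref{eq:paths} gives $\pi_{t_1+i}\geq\chi^i$, so at most $(1+\delta)\log_2N$ vertices are added.

At the end, $1\leq\Pi-\pi\leq\pi+1$. Since $\pi_i\leq1+\sum_{j<i}\pi_j$ for every $i$, the subset sums of the $\pi_i$ cover all integers from $0$ to $\pi$. One last vertex can therefore bring the number of paths to exactly $\Pi$.

The final graph has at most $(1-\delta)m+1$ vertices and remainder $O(\ln^3m)$, so its word has T-complexity at most $m$. Before the last vertex is added, there are always at least $(1-3\delta)m$ vertices. Among the pairs of the first $\lfloor(1-3\delta)m\rfloor$ vertices, all but $m^2/(2J)+O(m)$ were free choices. Thus
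\begin{equation}
\log_2T(N,m)\geq\bigl((1-3\delta)^2-1/J-o(1)\bigr)m^2/2.
\end{equation}
Let $\delta\to0$ and $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kol}]
The set counted by $T(N,m)$ is computable from $N$ and $m$. Each of its members therefore has a description of length $\log_2T(N,m)+O(\ln N)$. By counting descriptions, some member has $\Kol(w)\geq\log_2T(N,m)-1$. In all cases of Theorem~\ref{thm:count}, $\ln N=o(\ln T(N,m))$. The two formulas follow from part (a) and from part (b) with $J=\lceil1/\vartheta\rceil-1$. For the last assertion, apply the first formula with $\vartheta$ on either side of $1/(2-\kappa)$.
\end{proof}

\subsection{Tail probabilities}

We now put $\ell=(\ln m)/h$, so that $N=um\ell$. For a fixed real $\lambda$ and large $m$, define
\begin{equation}
\omega_\lambda(w)=\mu(w)e^{\lambda|w|/\ell},\qquad\eta_\pm=e^{\pm\sqrt{\ln m}}/m.
\end{equation}
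Uniformly in $w$, we have $\omega_\lambda(w)=\mu(w)^{1+O(1/\ell)}$. Hence $\omega_\lambda(w)\leq\mu(w)^{3/4}$, and $\mu(w)<\eta_\pm$ implies $\omega_\lambda(w)=O(\eta_\pm)$. Since $\sum_w\mu(w)^{3/2}$ converges,
\begin{equation}\label{eq:delta}
\Delta(\eta):=\sum_\nu\ \sum_{j\geq2:\ \mu(\nu)^j<\eta}\mu(\nu)^{3j/4}\longrightarrow0\qquad(\eta\to0).
\end{equation}
Dickman's function enters through a tilted form of Mertens' product formula. For the untilted analogue for closed orbits, see Sharp~\cite{Sharp}.

\begin{lemma}[A product over necklaces]\label{lem:mertens}
For $\eta=\eta_+$ and for $\eta=\eta_-$,
\begin{equation}
\prod_{\mu(\nu)\geq\eta}(1-\omega_\lambda(\nu))^{-1}\sim\ell\,\widehat\rho(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The logarithm of the product is the sum of $\omega_\lambda(\nu)^j/j$ over $j\geq1$ and $\mu(\nu)\geq\eta$. The terms with $\mu(\nu)^j<\eta$ contribute at most $\Delta(\eta)$. Every nonempty word is a power of a unique primitive word, so the other terms add up to
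\begin{equation}
\sum_{\mu(w)\geq\eta}\frac{\omega_\lambda(w)}{|w|}
=\sum_{j\geq1}\frac{e^{\lambda j/\ell}}j\Pr\bigl(\mu(W_j)\geq\eta\bigr).
\end{equation}
Only $j=O(\ell)$ contribute. Fix a small $\delta>0$. By Chebyshev's inequality for $-\ln\mu(W_j)$, the probability is $1-O(1/\ell)$ for $j\leq(1-\delta)\ell$ and $O(1/\ell)$ for $j\geq(1+\delta)\ell$. The terms in between contribute $O(\delta)$. As $\delta$ is arbitrary, the sum equals
\begin{equation}
\sum_{j\leq\ell}\frac{e^{\lambda j/\ell}}j+o(1)=\ln\ell+\gamma+\int_0^1\frac{e^{\lambda y}-1}y\,dy+o(1).
\end{equation}
Exponentiating gives the claim.
\end{proof}

In the next lemma and in the proof of part (a), the terms heavy and light and the base code $D$ refer to $(\mu,\eta_+)$. Part (iii) shows that the codeword lengths of $D$, divided by $\ell$, converge in law to $U$. The same limit law occurs in one-dimensional coalescence~\cite{Faggionato}. Parts (i) and (ii) show that no choice of patterns can do better than $D$ for either tail.

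\begin{lemma}[Extremality of the base code]\label{lem:extremal}
Fix $\lambda$. The following estimates are uniform in the prescription.
\begin{enumerate}
\item[(i)] If $\lambda>0$, every code $C$ reached in at most $m$ steps has $\omega_\lambda(C)\leq\varphi(\lambda)+o(1)$.
\item[(ii)] If $\lambda<0$, the light words of the code of any prescription have total $\omega_\lambda$-weight at most $\varphi(\lambda)+o(1)$.
\item[(iii)] The set $D'=\{w\in D^\circ:\mu(w)<\eta_-,\ |w|\leq\ell^2\}$ satisfies $\omega_\lambda(D')\to\varphi(\lambda)$, and so does $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:gf} with $\omega_\lambda(\A)-1=e^{\lambda/\ell}-1=(1+o(1))\lambda/\ell$.

For (i), split the product in Lemma~\ref{lem:neck}(ii) at $\eta_-$. At most $m$ of its factors differ from one, so
\begin{equation}
G_P(\omega_\lambda)\leq(1-O(\eta_-))^{-m}\prod_{\mu(\nu)\geq\eta_-}(1-\omega_\lambda(\nu))^{-1}\sim\ell\,\widehat\rho(\lambda).
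\end{equation}

For (ii), extend the prescription by simple steps at heavy codewords until none is left. Every light codeword survives. For the extended prescription $P$, Lemma~\ref{lem:neck}(i) shows that each heavy $\nu$ has $\mu(\nu)^{e_\nu}<\eta_+$, and hence $e_\nu\geq2$. The factors belonging to light necklaces are at least one. Therefore
\begin{equation}\label{eq:Glower}
G_P(\omega_\lambda)\geq(1-\Delta(\eta_+))\prod_{\mu(\nu)\geq\eta_+}(1-\omega_\lambda(\nu))^{-1}\sim\ell\,\widehat\rho(\lambda).
\end{equation}
Since $\lambda<0$, this gives the required upper bound.

For (iii), note that \eqref{eq:Glower} holds for $P_0$ and every $\lambda$. By Lemma~\ref{lem:base}(i), the product in \eqref{eq:Glower} is also an upper bound for $G_{P_0}(\omega_\lambda)$. So $\omega_\lambda(D)\to\varphi(\lambda)$. It remains to show that $D\setminus D'$ has weight $o(1)$. The two padding words have weight $O(\eta_+)$. The words longer than $\ell^2$ have weight at most $e^{-\ell}\omega_{\lambda+1}(D)$. By Lemma~\ref{lem:neck}(i), the words with $\mu(w)\geq\eta_-$ have weight at most
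\begin{equation}
\Delta(\eta_+)+\sum_{\eta_-\leq\mu(\nu)<\eta_+}\omega_\lambda(\nu).
\end{equation}
The last sum is at most the logarithm of the ratio of the two products in Lemma~\ref{lem:mertens}, so it tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(a)]
Let $\mathcal E$ be the event $\CT(W_N)\leq m$ if $u_0>e^\gamma$, and the event $\CT(W_N)\geq m$ if $u_0<e^\gamma$.

\emph{Upper bound.} Let $\lambda$ attain $I(u_0)$, and fix $y$ slightly below $1/\varphi(\lambda)$. Then $y<1$ if $\lambda>0$, and $y>1$ if $\lambda<0$. Give a step $(p,k)$ the value $\omega_\lambda(p)^ky^{\log_2(k+1)}$. If $\lambda>0$, consider only prescriptions of arity at most $m$.

For a light pattern $p$, the sum of the values over $k$ is $(1+o(1))y\,\omega_\lambda(p)$. By Lemma~\ref{lem:extremal}, the light steps available from any code have total value at most one for large $m$. The heavy steps have total value $O(\omega_\lambda(C))=O(1)$. This follows from Lemma~\ref{lem:extremal}(i) if $\lambda>0$, and from $\omega_\lambda(C)\leq\mu(C)=1$ if $\lambda<0$.

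As patterns are distinct, a prescription has at most $B=O(\ell/\eta_+)=o(m/\ln N)$ heavy steps. When $|x(P)|=n$, its arity and the positions of those steps can be chosen in at most $N^{B+1}$ ways. For each choice, sum over the steps from last to first. This gives
\begin{equation}
\sum_{|x(P)|=n}\omega_\lambda(x(P))\,y^{\CT(P)}\leq N^{B+1}e^{O(B)}=e^{o(m)}.
\end{equation}
On $\mathcal E$ we have $y^{\CT}\geq y^m$. Hence $\Pr(\mathcal E)\leq e^{-\lambda n/\ell}y^{-m}e^{o(m)}$. Since $n/\ell\sim u_0m$, letting $y\to1/\varphi(\lambda)$ proves the upper bound.

\emph{Lower bound.} We use Cram\'er's change of measure. Fix $u_1>1$ close to $u_0$, with $u_1>u_0$ if $u_0>e^\gamma$ and $u_1<u_0$ otherwise. Let $\lambda$ solve $\varphi'(\lambda)/\varphi(\lambda)=u_1$. Draw $w_1,w_2,\ldots$ independently from $D'$ with probabilities $\omega_\lambda(w)/\omega_\lambda(D')$. Let $\tau$ be the first index with
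\begin{equation}
n-n_0-|w_1|-\cdots-|w_\tau|<2\ln^3m.
\end{equation}
Since $|w_\tau|\leq\ell^2$, this remainder is at least $\ln^3m$.

By Lemma~\ref{lem:extremal}(iii), the moment generating function of $|w_1|/\ell$ at $\theta$ tends to $\varphi(\lambda+\theta)/\varphi(\lambda)$. The derivative of this limit at zero is $u_1$. For fixed $\delta>0$, Chernoff's bound therefore gives $|\tau/m-u_0/u_1|\leq\delta$ with probability $1-e^{-\Omega(m)}$. The first $2m$ draws are distinct with probability at least $(1-O(m\eta_-))^{2m}=e^{-o(m)}$. Both events thus hold together with probability $e^{-o(m)}$.

When they hold, extend $P_0$ by simple steps at $w_1,\ldots,w_\tau$ and pad by Lemma~\ref{lem:base}(iii). The T-complexity is $\tau+o(m)$, which lies on the required side of $m$ if $\delta$ is small. Different sequences $(w_1,\ldots,w_\tau)$ give different words. The base and the padding have total length $o(m)$, and hence weight $e^{-o(m)}$. Summing over the sequences gives
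\begin{equation}
\frac{\ln\Pr(\mathcal E)}m\geq-\lambda u_0+\frac{u_0}{u_1}\ln\varphi(\lambda)-\delta\,|\ln\varphi(\lambda)|-o(1).
\end{equation}
Let $\delta\to0$ and then $u_1\to u_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(b)]
Put $\psi(s)=-\ln\|\mu\|_{1/(1-s)}$ for $0\leq s\leq1$. This function is continuous, is positive for $s>0$, and satisfies $\psi(s)\sim hs$ as $s\to0$. With $\beta=\min\{1,\ln u/\ln m\}$, the claim is
\begin{equation}
\ln\Pr(\CT(W_N)\leq m)\sim-N\psi(\beta).
\end{equation}
We may assume that $\beta\to\beta_0$. For $s$ bounded away from one, define
\begin{equation}
\omega(a)=e^{\psi(s)}\mu(a),\qquad\xi(a)=\omega(a)^{1/(1-s)}.
\end{equation}
Then $\xi$ is a distribution, and the values of $\xi$ and $\omega$ are bounded away from zero and one. For $|x|=n$ we have $\mu(x)=e^{-n\psi(s)}\omega(x)$.

\emph{Upper bound.} Take $s=\beta$ if $\beta_0<1$, and take any fixed $s\in(0,1)$ if $\beta_0=1$. Put $v=m^s$, so that $v\to\infty$ and $v\leq u$. If $\xi(w)\geq1/m$, then $\omega(w)\leq v\,\xi(w)$, and convexity of the exponential gives
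\begin{equation}
\omega(w)\leq\xi(w)\Bigl(1+\frac{v\ln(1/\xi(w))}{\ln m}\Bigr).
\end{equation}
Such words have length $O(\ln m)$. Summing over the length $j$, we find
\begin{align}
\sum_{\xi(\nu)\geq1/m}\omega(\nu)&\leq\sum_{j=O(\ln m)}\frac1j\Bigl(1+\frac{vj\,h(\xi)}{\ln m}\Bigr)\leq\ln\ln m+O(v),\\
\sum_{\xi(\nu)\geq1/m}\omega(\nu)^2&\leq v\sum_{j\geq1}\bigl(\max_a\omega(a)\bigr)^j=O(v).
\end{align}
Every other necklace has $\omega(\nu)\leq v/m$. By Lemma~\ref{lem:neck}, a prescription of arity at most $m$ thus has $G_P(\omega)\leq e^{O(v)}\ln m$. Since $\omega(\A)-1=O(s)=O(\ln v/\ln m)$, its code has weight at most $e^{O(v)}$. The same bound holds for the sum of $\omega(p)^k$ over all available steps. Therefore
\begin{equation}
\Pr(\CT(W_N)\leq m)\leq e^{-n\psi(s)+O(mv)}.
\end{equation}
The error is negligible because $N\psi(s)$ has order $mu\ln v$. If $\beta_0=1$, finally let $s\to1$.

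\emph{Lower bound.} If $\beta_0=1$, use the constant word in a most probable letter. It has T-complexity $\log_2N\leq m$ and probability $e^{-N\psi(1)}$.

Now let $\beta_0<1$. Fix $0<\delta<1/3$ with $(1+3\delta)\beta_0<1$, and take $s=(1+3\delta)\beta$. Let $D$ be the base code for $\xi$ and $\eta=m^{\delta-1}$, and put
\begin{equation}
B=\{w\in D^\circ:\xi(w)\geq m^{\delta/2-1}\}.
\end{equation}
Since $\xi(D)=1$, we have $|B|\leq m^{1-\delta/2}$. Consider the lengths $j$ with $1-0.9\delta\leq jh(\xi)/\ln m\leq1-0.6\delta$. A $\xi$-random word of such a length is primitive with probability $1-o(1)$. By Chebyshev's inequality, its $\xi$-weight lies in $[m^{\delta/2-1},\eta)$ with probability $1-o(1)$. So the necklaces of length $j$ with weight in this interval have total $\xi$-weight at least $1/(2j)$. Summing over $j$ and using Lemma~\ref{lem:base}(ii), we see that $\xi(B)$ is bounded away from zero. Consequently,
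\begin{equation}
\omega(B)\geq\eta^{-s}\xi(B)=u^{(1-\delta)(1+3\delta)}\xi(B)=\Omega(u^{1+\delta}).
\end{equation}

Every word of $B$ has length of order $\ln m$. Choose an integer $S$ of order $u$ such that every product of $S$ words of $B$ has length at least $2N/m$. Split $B$ into sets $B_0,\ldots,B_S$, each of $\omega$-weight at least $2$. This is possible because single words have weight below one and $\omega(B)/S\to\infty$.

Extend $P_0$ by simple steps at all words of $B_1$, then at all words of $B_2$, and so on up to $B_S$. The length and the complexity used so far are $o(m)$. By induction on the number of sets processed, the code now contains
\begin{equation}
E=B_S\cdots B_1B_0.
\end{equation}
We have $\omega(E)\geq2$, while each word of $E$ has weight at most $\eta^{(1-s)S}\leq1/m$. Let $L=O(u\ln m)$ be the largest length in $E$.

Take simple steps at distinct words of $E$ until the remainder is below $L+\ln^3m$, and then pad. At most $m/2$ words of $E$ are selected, so the T-complexity is at most $m/2+o(m)$. At each selection the unused words of $E$ have weight at least one. Induction from the last selection to the first shows that the complete selection sequences have total weight at least one. Different sequences give different words. The rest of each word has length $o(mu)$ and hence weight $e^{-o(mu)}$. Thus
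\begin{equation}
\Pr(\CT(W_N)\leq m)\geq e^{-n\psi(s)-o(mu)}.
\end{equation}
Finally, $mu=o(N\psi(\beta))$, and $\psi(s)/\psi(\beta)\to1$ when first $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}(c)]
Put $h_0=h/u_0\in(h,\ln r)$, so that $m\sim h_0N/\ln N$.

\emph{Upper bound.} Let $|x(P)|=n$, let $\xi$ be the empirical letter distribution of $x(P)$, and fix $0<\delta<1$. Patterns longer than $\ln^2N$ contribute at most $N/\ln^2N$ to $\CT(P)$. At most $N^{1-\delta}\ln^2N$ of the other patterns have $\xi(p)\geq N^{\delta-1}$, and each contributes at most $\log_2N$. For the remaining ones, use $\log_2(k_i+1)\leq k_i$ and $-\sum_ik_i\ln\xi(p_i)=nh(\xi)$. This gives
\begin{equation}
\CT(P)\leq\frac{Nh(\xi)}{(1-\delta)\ln N}+o(m).
\end{equation}
So $\CT(P)\geq m$ forces $h(\xi)\geq h_0-o(1)$. There are at most $N^r$ empirical distributions, and each has probability at most $e^{-n\KL(\xi\|\mu)}$. The upper bound follows by compactness.

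\emph{Lower bound.} Fix a strictly positive $\xi$ with $h(\xi)>h_0$, and fix $u_1$ with $1<u_1<\min\{e^\gamma,h(\xi)/h_0\}$. Apply part (a) to the source $\xi$ with limit $u_1$. The corresponding complexity threshold exceeds $m$, so the event $\CT\geq m$ has $\xi$-probability $e^{-o(N)}$. Letter frequencies at distance more than $\delta$ from $\xi$ have $\xi$-probability $e^{-\Omega(N)}$ and can be discarded. Changing the measure back to $\mu$ gives
\begin{equation}
\ln\Pr(\CT(W_N)\geq m)\geq-N\bigl(\KL(\xi\|\mu)+O(\delta)+o(1)\bigr).
\end{equation}
Let $\delta\to0$. Then let $\xi$ approach a minimizer through its mixtures with the uniform distribution, whose entropies exceed $h_0$ by concavity.
\end{proof}

\section{Conclusion}

For $(1+\varepsilon)\log_2N\leq m\leq N$, the information that a word of length $N$ and T-complexity at most $m$ can carry is now known to first order. A small T-complexity does certify compressibility, but the saving depends on the exponent of $m$. A fixed fraction of the bits is guaranteed to be saved only when $m$ is smaller than $N$ by a fixed power, and a vanishing information rate is guaranteed only when $m\leq N^{1/2+o(1)}$.

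Two features of T-prescriptions account for the results. Patterns cannot be repeated, so almost all of them have length at least about $\log_rm$, and the necklaces used up below this length produce Dickman's function. Patterns can also be assembled from arbitrary sets of earlier ones, so prescriptions contain ordered graphs, and a bound on length limits their monotone paths.

Some cases remain open. We have not treated the count for $m=(1+o(1))\log_2N$, or the upper tail at the boundary values $u_0=1$ and $u_0=h/\ln r$. For $J\geq3$ and $c<2(2J)^{-J}$, the constant $\sigma_J(c)$ is given by a supremum for which we have no closed form. The tail estimates are logarithmic and assume independent letters.

\end{document}
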